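# Filtering Malicious Updates in Federated Learning at Asymptotically Optimal Robustness via Pivotal Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A filtering-based defense in Federated Learning (FL) rejects some model updates and averages the others. Suppose that $m$ of $n$ clients are malicious. No aggregation rule can guarantee a squared error below $m/(n-2m)$ times the variance of the benign updates, and the guarantees we know for filters, including that of AlignIns, are at least four times larger. We introduce PivotFilter, a deterministic filter that rejects exactly $m$ updates and takes the plain average of the rest. Its robustness coefficient is at most $(m+12)/(n-2m)$, in every dimension and for every $m<n/2$. We also prove that every deterministic filter rejecting at most $m$ updates has coefficient at least $(m+2-1/m)/(n-2m)$. Such filters therefore never reach the universal lower bound, and the best of them misses it by a factor $1+\Theta(1/m)$. We extend the guarantee to unknown $m$, show that filters inspecting only magnitudes lose a constant factor, and bound the propagation error in FL.

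## 1. Introduction

In FL, a server trains a model from the updates of clients whose data it cannot see. A malicious client can use this freedom to damage the model or to plant a backdoor. Many defenses respond by *filtering*: each update is accepted or rejected as a whole. A filter names the clients it rejects, uses the same clients in every coordinate, and returns the FedAvg update of the accepted group.

Xu, Zhang and Hu [1] proposed the filter AlignIns, which tests the directions of the updates and clips the survivors. Their main result (Lemma 1 of [1]) bounds the expected squared distance between its output and the benign average by

$$\kappa_{\rm AlignIns}=\Big(1+\frac{m}{n-2m}\Big)\Big(\big(\tfrac2\epsilon+1\big)(2\bar\nu+\bar\zeta)+8c^2\Big).$$

Here $\bar\nu$ is the gradient variance, $\bar\zeta$ is the heterogeneity, and $c$ is the clipping threshold. The result requires $m<n/(3+\epsilon)$ and assumes that at least $n-2m$ updates pass the tests. The bound does not vanish as $m/n\to0$, nor when all benign updates agree. Other filters avoid these defects, but their guarantees remain at least four times the lower bound for general rules. *We ask how much of this loss is forced by binary decisions.*

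We answer with **PivotFilter**. It first gives each update a fractional weight. It then rounds the weights to accept/reject decisions, so that the rounding errors cancel along the principal direction of the updates. Our contributions are as follows.

- **We determine the optimal coefficient of filtering up to a factor $1+O(1/m)$.** Let $\gamma^*(n,m)$ be the best worst-case ratio of squared error to benign variance among deterministic filters that reject at most $m$ updates. For all $1\le m<n/2$ and in every dimension,
$$\frac{m+2-1/m}{n-2m}\ \le\ \gamma^*(n,m)\ \le\ \frac{\min\{4m,\ m+12\}}{n-2m}.\tag{1}$$
- **We remove the need to know $m$.** One filter with rejection budget $q$ has coefficient $(q+70)/(n-q-m)$ for all $m\le q$ at once. No rule that tolerates $q$ malicious clients does better than $q/(n-q-m)$.
- We prove that the leading constant in (1) requires directional information, and we bound the propagation error of PivotFilter during training.

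## 2. Background and Related Works

**Federated learning.** In round $t$, each benign client $i\in\mathcal B$ starts from the global model $\theta^t\in\mathbb R^d$. It runs $\tau$ steps of SGD with rate $\eta$ on its loss $\mathcal L_i$ and sends the resulting change $\Delta_i^t$. The $m$ clients in $\mathcal M=[n]\setminus\mathcal B$ send arbitrary vectors, and they may know the defense and all benign updates. The server sets $\theta^{t+1}=\theta^t+\alpha_tF(\Delta_1^t,\dots,\Delta_n^t)$, where $\alpha_t\ge0$ and $F$ is the aggregation rule.

**Defenses with robustness guarantees.** We compare rules by the coefficient of Allouah et al. [2], recalled in Definition 2. They showed that it is at least $m/(n-2m)$ for every rule.

*1) Influence-reduction methods* reweight, mix or modify the updates. Nearest-neighbor mixing attains the optimal order [2], and Gaucher et al. [3] report $2m/(n-3m)$ for the Huber estimator. Chen et al. [4] show that the optimal order is $q/(n-q-m)$ for rules built to tolerate $q\ge m$ attackers. The coordinate-wise trimmed mean [5] uses different clients in different coordinates, and its output can lie outside the convex hull of the updates. A classical inequality gives it the coefficient $m/(n-2m)$ (Lemma 1). It is not a filter, and we use it only as a reference point.

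*2) Filtering-based methods* average a subset of the updates. The closest results are the following.

| Filter | Coefficient | Comment |
|---|---|---|
| AlignIns [1], FedDAB [6] | $(\frac2\epsilon+1)\frac{n-m}{n-2m}$ | plus a term in $c^2$; $m<\frac n{3+\epsilon}$ |
| MultiKrum keeping $n-m$ [7] | at least $\frac{4m}{n-2m}$ | lower bound for $n>3m$ |
| MeanwO [8] | $\frac{6m}{n-2m}\cdot\frac{n-m}{n-2m}$ | |
| SMEA [9] | $\frac{4m}{n-2m}\cdot\frac{n-m}{n-2m}$ | stronger spectral guarantee; searches all subsets |
| **PivotFilter** | $\frac{m+12}{n-2m}$ | every $m<n/2$ |

**Tools from statistics.** Our fractional weights are those of the Cauchy M-estimator [10]. Our rounding is the pivotal method of Deville and Tillé [11], also found by Srinivasan [12]. Its variance comparison with sampling with replacement is due to Chauvet and Ruiz-Gazen [13], and we reprove the form we need. Shimizu et al. [14] organized pivotal sampling along principal directions for active learning. The new ingredient is Lemma 4, which shows that the rounding error is almost entirely absorbed, for all possible benign sets at once.

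## 3. Our Solution: PivotFilter

We write $x_i$ for the updates, $\bar x_{\mathcal S}$ for their average over $\mathcal S$, $w(\mathcal S)=\sum_{i\in\mathcal S}w_i$, and $t_+=\max\{t,0\}$.

**Definition 1 ($q$-filter).** A $q$-filter is a deterministic rule that, given $x_1,\dots,x_n\in\mathbb R^d$, chooses $\mathcal S\subseteq[n]$ with $|\mathcal S|\ge n-q$ and returns $\bar x_{\mathcal S}$.

> **Algorithm 1: PivotFilter**
>
> **Input:** updates $x_1,\dots,x_n$ and an integer budget $1\le q<n/2$.
>
> 1. In each coordinate, drop the $q$ largest and $q$ smallest values and average the rest. Call the result $z$. Relabel so that $\|x_1-z\|\ge\dots\ge\|x_n-z\|$, and put $\mathcal T=\{1,\dots,q\}$. If $x_{q+1}=z$, set $\mathcal S=[n]\setminus\mathcal T$ and go to Step 6.
> 2. Find $\lambda>0$ with $\sum_i\frac{\|x_i-z\|^2}{\lambda^2+\|x_i-z\|^2}=q$. Put $y_i=(x_i-z)/\lambda$, $r_i=\|y_i\|$, $w_i=1/(1+r_i^2)$, $p_i=1-w_i$, and $W=w(\mathcal T)$.
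> 3. If $W\le2$, set $\mathcal S=[n]\setminus\mathcal T$ and go to Step 6.
> 4. Put $a_i=\min\{w_i,(1-\sum_{j<i}w_j)_+\}$. Put $h_i=p_i/W$ for $i>q$ and $h_i=0$ otherwise. Let $u=w-a+h$.
> 5. Round $u$ to $s\in\{0,1\}^n$ by Lemma 3, and set $\mathcal S=\{i:s_i=1\}$.
> 6. **Return** $\bar x_{\mathcal S}$.

**Magnitude inspection.** At Step 2, more than $q$ distances are nonzero, so $\lambda$ exists and is unique. The weights $w_i$ sum to $n-q$ and form a fractional filter. If the $q$ farthest updates carry little weight, Step 3 rejects them. Otherwise, Step 4 moves one unit of weight from the farthest updates to nearer ones. This prevents the rounding from accepting an extremely distant update.

**Direction inspection.** Step 5 sorts the updates by their projection on a top eigenvector of $\sum_iu_iy_iy_i^\top$ and rounds them in that order, preserving the total weight. Along this direction, the rounding error is about the size of one update. In the other directions it can be larger, but only when the updates are far from collinear. In that case the fractional filter beats its worst-case bound by enough to pay for the rounding. The algorithm always accepts exactly $n-q$ updates. Its cost is discussed in Appendix A.

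## 4. Robustness and Propagation Error Analysis

Our coefficient bounds hold for arbitrary vectors. For statements about training we use the three assumptions of [1], which concern benign clients only.

**Assumption 1 ($\mu$-smoothness).** Each $\nabla\mathcal L_i$, $i\in\mathcal B$, is $\mu$-Lipschitz, with $\mu>0$.

**Assumption 2 (Unbiased gradient and bounded variance).** Given the past, each stochastic gradient of client $i\in\mathcal B$ is unbiased and has variance at most $\nu_i^2$. Let $\bar\nu$ be the average of $\nu_i^2$ over $\mathcal B$.

**Assumption 3 (Bounded heterogeneity).** For all $\theta$, $\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal B}(\theta)\|^2\le\bar\zeta$, where $\mathcal L_{\mathcal B}$ is the average benign loss.

### 4.1 Robustness Analysis of PivotFilter

**Definition 2 (Robustness coefficient [2]).** Let $V_{\mathcal B}=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\|x_i-\bar x_{\mathcal B}\|^2$. A rule $F$ has *coefficient $\gamma$ at $m$* if, for all inputs and all $\mathcal B$ of size $n-m$,
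$$\|F(x_1,\dots,x_n)-\bar x_{\mathcal B}\|^2\le\gamma V_{\mathcal B}.$$

As in the proof of Lemma 1 of [1], we call $F$ *$\kappa$-robust* in FL if this squared error has expectation at most $\kappa$ in each round. Put $\Lambda=\eta\sum_{s=0}^{\tau-1}(1+\eta\mu)^s$.

**Theorem 1 ($\kappa$-robustness of PivotFilter).** *Let $1\le q<n/2$ and $0\le m\le q$. PivotFilter has coefficient*
$$\gamma=\frac{q+12}{n-2q}$$
*at $m$. The shortened rule that always rejects $\mathcal T$ has coefficient $\gamma=4q/(n-2q)$. Under Assumptions 1–3, any rule with coefficient $\gamma$ at $m$ is $\kappa$-robust with $\kappa=\gamma\Lambda^2(\bar\nu+\bar\zeta)$.*

*Proof.* See Appendix B.3. ∎

**Remark 1.** Take $q=m$ and use the better of the two rules. If $\eta\le1/(2\tau)$ and $\eta\mu\tau\le1$, then $\Lambda\le(e-1)\eta\tau<1$, so
$$\kappa\le\frac{\min\{4m,m+12\}}{n-2m}(\bar\nu+\bar\zeta).$$
In comparison, $\kappa_{\rm AlignIns}\ge\frac{8m}{n-2m}(2\bar\nu+\bar\zeta)+8c^2$, because $n-m>(2+\epsilon)m$ and $(2+\epsilon)^2\ge8\epsilon$. Our bound has no clipping term, needs no condition on filtering radii, and covers all $m<n/2$. Smoothness is used only to bound $\mathbb EV_{\mathcal B}$ when $\tau>1$, and any other bound on $\mathbb EV_{\mathcal B}$ can be substituted.

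**Remark 2.** A sharper analysis of AlignIns could not give this result, because its scores ignore positive rescaling. Suppose the benign clients send $x$ and the malicious ones send $x/2$. All scores tie and clipping changes nothing. The error is $m\|x\|/(2n)$, although $V_{\mathcal B}=0$.

**Theorem 2 (Limits of filtering).** *Let $1\le m<n/2$ and $d\ge1$. Suppose that an $m$-filter has coefficient $\gamma$ at $m$.*

*(i) Then $\gamma\ge\dfrac{m+2-1/m}{n-2m}$.*

*(ii) Suppose also that it accepts exactly $n-m$ updates, chosen from the numbers $\|x_i\|$ and $\|x_i-z\|$ alone, where $z$ is the trimmed mean with $q=m$. Then $\gamma\ge\dfrac{9m}{4(n-m)}$.*

*Proof.* See Appendix B.4. ∎

**Remark 3.** Theorems 1 and 2(i) prove (1). The budget $m$ is the smallest possible: given $n-m$ zeros and $m$ ones, a filter with a finite coefficient must reject every one. By (ii), magnitude inspection alone loses a factor of at least $9/4-o(1)$ when $m\to\infty$ and $m/n\to0$. This supports the emphasis of [1] on directions.

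The server in [1] does not know $m$, so the budget $q$ may be much larger than $m$. For this case we change the reference point. *Balanced PivotFilter* takes $z$ to be the common value of $n-q$ inputs, if there is one. Otherwise it takes $z$ from a minimizer of
$$J(z,\lambda)=\sum_i\log(\lambda^2+\|x_i-z\|^2)-(n-q)\log\lambda^2,\qquad\lambda>0.$$
The rest of Algorithm 1 is unchanged.

**Theorem 3 (Unknown number of malicious clients).** *Let $1\le q<n/2$. Balanced PivotFilter has coefficient $(q+70)/(n-q-m)$ at every $0\le m\le q$. Any rule with a finite coefficient at $q$ has coefficient at least $q/(n-q-m)$ at $m$.*

*Proof.* See Appendix B.5. The lower bound follows [2, 4]. ∎

**Remark 4.** For $n\ge3$, the choice $q=\lceil n/2\rceil-1$ gives a filter without hyperparameters. Its coefficient is at most $(1+\frac{139}n)(1+\frac{2m}{n-2m})$ for all $m<n/2$. At every $m$, this is optimal up to a factor $1+O(1/n)$ among all rules that tolerate every malicious minority.

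### 4.2 Propagation Error of PivotFilter in FL

Let $\theta^{t,*}$ be the model trained by FedAvg on the benign clients alone, with the same initial model and learning rates.

**Theorem 4 (Bounded propagation error).** *Let Assumptions 1–3 hold, and let $\gamma$ be the coefficient from Theorem 1 or 3. With $\Phi=\sum_{t<T}\alpha_t$,*
$$\big(\mathbb E\|\theta^T-\theta^{T,*}\|^2\big)^{1/2}\le\frac{e^{\mu\Lambda\Phi}-1}{\mu}\Big(\sqrt{\gamma(\bar\nu+\bar\zeta)}+2\sqrt{\bar\nu}\Big).$$

*Proof.* See Appendix B.6. ∎

**Remark 5.** For linear losses and exact gradients, letting $\mu\to0$ gives the bound $\eta\tau\Phi\sqrt{\gamma\bar\zeta}$. Such losses can present a scaled copy of the input from Theorem 2(i) in every round. Any $m$-filter then incurs error at least $\eta\tau\Phi\sqrt{(m+2-1/m)\bar\zeta/(n-2m)}$. In this setting, Theorem 4 with $q=m$ is optimal up to a factor $1+O(1/m)$. In particular, $\Phi$ cannot be replaced by the sum of squared rates used in Lemma 2 of [1].

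## 5. Conclusion

Rejecting $m$ updates and averaging the rest can match the best aggregation rule up to a factor $1+\Theta(1/m)$, and this loss is unavoidable. PivotFilter achieves it by rounding fractional weights along a principal direction. The exact additive term in (1), which lies between $2-1/m$ and $12$, remains open. Our results concern aggregation error and model deviation. We have not measured backdoor accuracy experimentally.

---

# Supplementary Material

## A. Computational Cost of PivotFilter

Algorithm 1 solves one monotone scalar equation and one top-eigenvector problem. The latter reduces to the $n\times n$ Gram matrix of the vectors $\sqrt{u_i}\,y_i$. We work in real arithmetic and treat these two computations as exact. Everything else, including the Gram matrix and the rounding, takes $O(n^2d)$ operations, the same order as MultiKrum. The balanced variant must also minimize $J$, and we claim no running time for that step.

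## B. Proofs

### B.1 Useful Inequalities

**Lemma 1 (Subset means).**

*(a) If $\emptyset\ne\mathcal A\subseteq\mathcal B$, then $\|\bar x_{\mathcal A}-\bar x_{\mathcal B}\|^2\le\frac{|\mathcal B|-|\mathcal A|}{|\mathcal A|}V_{\mathcal B}$ (see [15]).*

*(b) If $|\mathcal B|=n-q$, the trimmed mean satisfies $\|z-\bar x_{\mathcal B}\|^2\le\frac q{n-2q}V_{\mathcal B}$.*

*Proof.* (a) Assume $\mathcal A\neq\mathcal B$. The variance $V_{\mathcal B}$ is at least the variance between the groups $\mathcal A$ and $\mathcal B\setminus\mathcal A$. The latter equals $\frac{|\mathcal A|}{|\mathcal B|-|\mathcal A|}\|\bar x_{\mathcal A}-\bar x_{\mathcal B}\|^2$.

(b) Fix a coordinate. For $1\le j\le n-2q$, the $(q+j)$-th smallest value lies between the $j$-th and $(q+j)$-th smallest benign values. Hence $z$ lies between the means of the lowest and the highest $n-2q$ benign values. Apply (a) to both means and sum over coordinates. ∎

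**Lemma 2.** *For $t,r\ge0$, we have $4tr\le8+(t-r)_+^2+\frac{r^2}2(tr-1)_+^2$.*

*Proof.* For $k\ge0$ and real $x$ we have $x_+^2\ge2kx-k^2$. In particular $(tr-1)_+^2\ge4tr-8$, which settles the case $r^2\ge2$. Otherwise put $\sigma=2-r^2$. The last two terms sum to at least
$$2\sigma r(t-r)-\sigma^2r^2+\tfrac{r^2}2(4tr-8)=4tr-8+\sigma^3.\qquad∎$$

**Lemma 3 (Rounding along the principal direction).** *Let $u\in[0,1]^n$ have an integer sum, and suppose $\|y_i\|\le L$ whenever $u_i>0$. One can deterministically find $s\in\{0,1\}^n$ with $\sum_is_i=\sum_iu_i$ such that $\xi=\sum_i(u_i-s_i)y_i$ satisfies, for every unit vector $v$,*
$$\|\xi\|^2\le L^2+\sum_iu_i\big(\|y_i\|^2-\langle v,y_i\rangle^2\big).$$

*Proof.* The right side is smallest at a top unit eigenvector $v_0$ of $\sum_iu_iy_iy_i^\top$, so it suffices to treat $v=v_0$. Set $s_i=u_i$ whenever $u_i\in\{0,1\}$. List the other items $(u_i,y_i)$ by decreasing $\langle v_0,y_i\rangle$, and number them $1,2,\dots$ in this proof.

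*A random rounding.* A list with one item has an integer weight, which is its rounding. In a longer list, replace the first two items by a single first item $(u',y')$, and round the shorter list recursively. Let $s'$ be the bit of the new item, and put $\sigma=u_1+u_2$. The second item is always fractional, so $0<\sigma<2$. The merge is defined and undone as follows.

- If $\sigma\le1$, put $u'=\sigma$ and $\beta=u_1/\sigma$. If $s'=0$, set $s_1=s_2=0$. If $s'=1$, set $s_I=1$ and the other bit to $0$.
- If $\sigma>1$, put $u'=\sigma-1$ and $\beta=(1-u_1)/(2-\sigma)$. If $s'=1$, set $s_1=s_2=1$. If $s'=0$, set $s_I=0$ and the other bit to $1$.

In both cases $y'=\beta y_1+(1-\beta)y_2$, and $I\in\{1,2\}$ is a fresh random index with $\Pr(I=1)=\beta$. By induction, the sum is preserved and $\mathbb Es_i=u_i$.

Undoing a merge changes the error $\xi$ only when $I$ is used. This happens with probability $\omega=\min\{\sigma,2-\sigma\}$. The change is then $y'-y_I$ in the first case and $y_I-y'$ in the second, so it has conditional mean zero.

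*The error orthogonal to $v_0$.* Let a tilde denote projection onto $v_0^\perp$. Undoing a merge adds $\omega\beta(1-\beta)\|\tilde y_1-\tilde y_2\|^2$ to $\mathbb E\|\tilde\xi\|^2$. We claim that
$$\omega\beta(1-\beta)\|\tilde y_1-\tilde y_2\|^2+u'\|\tilde y'\|^2\le u_1\|\tilde y_1\|^2+u_2\|\tilde y_2\|^2.$$
For $\sigma\le1$ this is an equality. For $\sigma>1$ we have $u'=1-\omega$, $u_1=1-\omega\beta$ and $u_2=1-\omega(1-\beta)$, so both sides are affine in $\omega\in[0,1]$. At $\omega=0$ the claim follows from convexity. At $\omega=1$ the right side exceeds the left by $\|(1-\beta)\tilde y_1+\beta\tilde y_2\|^2$. Induction now gives $\mathbb E\|\tilde\xi\|^2\le\sum_iu_i\|\tilde y_i\|^2$.

*The error along $v_0$.* The partial sum $P_k=\sum_{i\le k}(u_i-s_i)$ is the weight minus the bit of the item formed by merging the first $k$ items. Hence $\mathbb EP_k^2\le1/4$, and the last $P_k$ is zero. Summation by parts gives
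$$\langle v_0,\xi\rangle=\sum_kP_k\langle v_0,y_k-y_{k+1}\rangle.$$
The inner products on the right are nonnegative and sum to at most $2L$. Minkowski's inequality gives $\mathbb E\langle v_0,\xi\rangle^2\le L^2$. Thus the lemma holds in expectation.

*Derandomization.* Undo the merges one at a time, always taking the choice with the smaller conditional expectation of $\|\xi\|^2$. This expectation is the current squared error plus one term for each remaining merge. That term is $\beta(1-\beta)\|y_1-y_2\|^2$ times the conditional probability that the merge uses its index $I$. The bits of the successive merged items form a two-state Markov chain, so these probabilities take $O(n)$ operations per step. ∎

### B.2 The Selection Inequality

In this subsection $z$ is any reference point with $x_{q+1}\ne z$, and the other quantities are those of Algorithm 1. Fix $\mathcal M$ of size $m\le q$, with complement $\mathcal B$. Put
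$$\delta=q-m,\qquad\delta_1=\min\{\delta,2\},\qquad\delta_2=\delta-\delta_1,$$
$$Q=\sum_{i\in\mathcal B}r_i^2,\qquad Z=\sum_{i\in\mathcal B}y_i-\sum_{i\in\mathcal S}y_i,\qquad Z_0=\sum_{i\in\mathcal B}y_i-\sum_{i}w_iy_i.$$

We have $p_i=w_ir_i^2$, $\sum_ip_i=q$, and $p([n]\setminus\mathcal T)=W$. The indices outside $\mathcal T$ have the $n-q$ smallest norms, and $|\mathcal B|\ge n-q$. So there is an injection $\pi:[n]\setminus\mathcal T\to\mathcal B$ with $r_{\pi(j)}\ge r_j$, and hence $p_{\pi(j)}\ge p_j$. It follows that
$$Q\ge p(\mathcal B)=\delta+w(\mathcal M)\ge\max\{\delta,W\}.\tag{2}$$

For a unit vector $v$ and a number $t>0$, put $b_i=\langle v,y_i\rangle$ and $D_i=r_i^2-b_i^2\ge0$. Expanding the squares gives
$$2tp_ib_i-t^2r_i^2+w_iD_i+w_i(tr_i^2-b_i)^2=p_i(1-t^2),$$
$$-2tw_ib_i+w_iD_i+w_i(t+b_i)^2=p_i(1-t^2)+t^2.$$
Sum the first identity over $\mathcal B$ and the second over $\mathcal M$:
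$$2t\langle v,Z_0\rangle-t^2Q+\sum_iw_iD_i=q-\delta t^2-\sum_{\mathcal B}w_i(tr_i^2-b_i)^2-\sum_{\mathcal M}w_i(t+b_i)^2.\tag{3}$$
In particular $2t\langle v,Z_0\rangle-t^2Q\le q$. Optimizing over $v$ and $t$ yields
$$\|Z_0\|^2\le qQ.\tag{4}$$
The remaining terms of (3) will pay for the rounding.

**Lemma 4 (Selection inequality).**

*(a) If $\mathcal S=[n]\setminus\mathcal T$, then $\|Z\|^2\le\min\{4q,\ q+6W\}\,Q$.*

*(b) If $W>2$ and $\mathcal S$ comes from Steps 4–5, then $\|Z\|^2\le(q+11)(Q-\delta_2)$.*

*Proof of (a).* Here $Z=\sum_{\mathcal T\setminus\mathcal M}y_i-\sum_{\mathcal M\setminus\mathcal T}y_j$. Match each $j\in\mathcal M\setminus\mathcal T$ to a distinct $i\in\mathcal T\setminus\mathcal M$, and put $\rho_i=r_j/r_i\le1$. Put $\rho_i=0$ for unmatched $i$. The triangle and Cauchy–Schwarz inequalities give
$$\|Z\|^2\le Q\sum_{i\in\mathcal T\setminus\mathcal M}(1+\rho_i)^2\le4qQ.$$
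For a matched pair, $(1+r_i^2)(1+r_j^2)\ge(r_i+r_j)^2$. Therefore
$$w_i+p_j=1-\frac{r_i^2-r_j^2}{(1+r_i^2)(1+r_j^2)}\ge\frac{2\rho_i}{1+\rho_i}.$$
Since $(2+\rho_i)(1+\rho_i)\le6$, we get $(1+\rho_i)^2\le1+3(w_i+p_j)$. The terms $w_i$ sum to at most $W$, and so do the terms $p_j$. This gives the bound $(q+6W)Q$.

*Proof of (b).* Both $a$ and $h$ sum to $1$, with $0\le a_i\le w_i$ and $0\le h_i\le p_i/2$. Thus $u\in[0,1]^n$ and $\sum_iu_i=n-q$.

Let $\ell$ be the last index with $a_\ell>0$, and put $L=r_\ell$. Since $W>2$, we have $\ell\le q$ and $L>0$. Also $a_i=w_i$ for $i<\ell$. Consequently,
$$a_i>0\ \Rightarrow\ r_i\ge L,\qquad\quad (w_i>a_i\ \text{ or }\ h_i>0)\ \Rightarrow\ r_i\le L.\tag{5}$$
So Lemma 3 applies with this $L$, and $Z=Z_0+\sum_i(a_i-h_i)y_i+\xi$. Fix a unit vector $v$ and $t>0$.

*1) The rounding error.* Put $R^2=L^2+\sum_i(w_i-a_i)D_i$, so that $R\ge L$. Lemma 3 gives
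$$\|\xi\|\le\Big(R^2+\sum_ih_iD_i\Big)^{1/2}\le R+\frac1{2L}\sum_ih_iD_i.$$
Let $\psi=2tL+(t-L)_+^2$, and note that $\psi=t^2+L^2-(L-t)_+^2\le t^2+L^2$. Since $R\ge L$,
$$2tR-(R^2-L^2)=t^2+L^2-(R-t)^2\le\psi.$$
Therefore
$$2t\|\xi\|\le\sum_i(w_i-a_i)D_i+\psi+\frac tL\sum_ih_iD_i.\tag{6}$$

If $h_i>0$, then (5) gives $D_i/L\le2(r_i-|b_i|)$, so $-2b_i+D_i/L\le2r_i$. Also $w_i(tr_i^2-b_i)^2\ge p_i(tr_i-1)_+^2$ for every $i$, because $b_i\le r_i$. Combining these facts with (3), (6) and $\sum_ia_i=1$, we obtain
$$2t\langle v,Z\rangle-t^2(Q-\delta_2)\le q+T_1+T_2+T_3-H,\tag{7}$$
where
$$T_1=\sum_{\mathcal M}\big[a_i(2tb_i-D_i+\psi)-w_i(t+b_i)^2\big]-\delta_1t^2,$$
$$T_2=\sum_{\mathcal B}a_i(2tb_i-D_i+\psi),\qquad T_3=2t\sum_jh_jr_j,\qquad H=\sum_{\mathcal B}p_i(tr_i-1)_+^2.$$

*2) Weight removed from malicious updates.* If $a_i>0$, then $\psi\le t^2+r_i^2$, so $2tb_i-D_i+\psi\le(t+b_i)^2$. If $w_i>a_i$, then $(t+b_i)^2\ge(t-L)_+^2$. Hence
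$$T_1\le-\big(w(\mathcal M)-a(\mathcal M)+\delta_1\big)(t-L)_+^2\le-2a(\mathcal B)(t-L)_+^2.$$
The last step is immediate if $\delta_1=2$. Otherwise $\delta_1=\delta$, and (2) shows that the bracket exceeds $2-a(\mathcal M)=1+a(\mathcal B)\ge2a(\mathcal B)$.

*3) Weight removed from benign updates.* By (5), $T_2\le\sum_{\mathcal B}a_i\big(4tr_i+(t-L)_+^2\big)$. Using (5) again, then Lemma 2 and $a_ir_i^2\le p_i$, we get
$$T_1+T_2\le\sum_{\mathcal B}a_i\big(4tr_i-(t-r_i)_+^2\big)\le8+\frac H2.$$

*4) Weight added to nearer updates.* For every real $x$ we have $2x\le3+(x-1)_+^2$. Since $r_j\le r_{\pi(j)}$, $h_j\le p_{\pi(j)}/2$ and $\pi$ is injective,
$$T_3\le\sum_{j>q}h_j\big(3+(tr_{\pi(j)}-1)_+^2\big)\le3+\frac H2.$$

The right side of (7) is therefore at most $q+11$. By (2), $Q-\delta_2>0$. If $Z\ne0$, take $v=Z/\|Z\|$ and $t=\|Z\|/(Q-\delta_2)$ to finish the proof. ∎

### B.3 Proof of Theorem 1

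First let $m=q$, and put $N=n-q$. If the algorithm stops at Step 1, it returns $z$, and Lemma 1(b) suffices. Otherwise, Lemma 1(b) gives
$$\lambda^2Q=N\big(V_{\mathcal B}+\|z-\bar x_{\mathcal B}\|^2\big)\le\frac{N^2}{n-2q}V_{\mathcal B}.$$
We have $\bar x_{\mathcal B}-\bar x_{\mathcal S}=\lambda Z/N$. Lemma 4 gives $\|Z\|^2\le(q+12)Q$ for PivotFilter, and $\|Z\|^2\le4qQ$ for the shortened rule. Both coefficients follow.

If $m<q$, let $\mathcal B'$ be a uniformly random subset of $\mathcal B$ of size $n-q$. Then $\mathbb E\bar x_{\mathcal B'}=\bar x_{\mathcal B}$ and $\mathbb EV_{\mathcal B'}\le V_{\mathcal B}$. Jensen's inequality gives the same coefficients at $m$.

It remains to show that $\mathbb EV_{\mathcal B}\le\Lambda^2(\bar\nu+\bar\zeta)$ in FL. For random vectors indexed by $\mathcal B$, write $\|X_i\|_*^2=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\mathbb E\|X_i\|^2$. Let $\theta_i^s$ and $g_i^s$ be the local models and stochastic gradients at local step $s$, with benign averages $\bar\theta^s$ and $\bar g^s$. Put $U_s=\|\theta_i^s-\bar\theta^s\|_*$. By Assumptions 1–3,
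$$\|g_i^s-\bar g^s\|_*^2\le\|g_i^s-\nabla\mathcal L_{\mathcal B}(\bar\theta^s)\|_*^2\le\bar\nu+\Big(\mu U_s+\sqrt{\bar\zeta}\Big)^2.$$
Hence $U_{s+1}\le(1+\eta\mu)U_s+\eta\sqrt{\bar\nu+\bar\zeta}$. Since $U_0=0$, we get $\mathbb EV_{\mathcal B}=U_\tau^2\le\Lambda^2(\bar\nu+\bar\zeta)$. ∎

### B.4 Proof of Theorem 2

All inputs lie on one coordinate axis. Put $N=n-m$.

(i) Let $\varepsilon=1/(m+1)$. Take $m$ inputs equal to $1$, $m$ equal to $-\varepsilon$, and $n-2m$ equal to $0$. Let $\mathcal B_+$ index the nonnegative inputs and $\mathcal B_-$ the nonpositive ones. Their means are $m/N$ and $-\varepsilon m/N$. Their variances are $V=m(n-2m)/N^2$ and $\varepsilon^2V$.

If the filter accepts no input equal to $1$, then $\mathcal S=\mathcal B_-$. Its error for $\mathcal B_+$ is $(1+\varepsilon)m/N$.

If it accepts $j\ge1$ such inputs, then
$$\bar x_{\mathcal S}\ge\frac{j-m\varepsilon}{N+j}\ge\frac{\varepsilon}{N+1}\ge\frac{\varepsilon^2m}{N},$$
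where the last step uses $N/(N+1)\ge m/(m+1)$. Its error for $\mathcal B_-$ is then at least $\varepsilon(1+\varepsilon)m/N$.

In both cases,
$$(n-2m)\gamma\ge m(1+\varepsilon)^2=m+2-\frac{m+2}{(m+1)^2}\ge m+2-\frac1m.$$

(ii) Prescribe $m$ magnitudes equal to $2$, $m$ equal to $1$, and the rest equal to $0$. Whenever exactly $m$ inputs are negative, the trimmed mean is $0$. So the filter chooses the same $\mathcal S$ for all such sign patterns.

Suppose it accepts $k$ inputs of magnitude $2$. It then accepts at least $m-k$ inputs of magnitude $1$. Let $\mathcal M$ consist of the former and $m-k$ of the latter. Make these inputs negative and all others nonnegative. Then
$$N(\bar x_{\mathcal B}-\bar x_{\mathcal S})\ge2(m-k)+2k+(m-k)=3m-k,$$
while $NV_{\mathcal B}\le\sum_{\mathcal B}x_i^2=4m-3k$. Finally, $4(3m-k)^2-9m(4m-3k)=3mk+4k^2\ge0$. Hence $\gamma\ge9m/(4N)$. ∎

### B.5 Proof of Theorem 3

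If $n-q$ inputs coincide, the filter returns their common value. At least $n-q-m$ of them are benign, so Lemma 1(a) gives the bound. Assume from now on that no $n-q$ inputs coincide.

*The reference point.* Let $2\rho$ be the least distance between distinct input values. Every $z$ is at distance at least $\rho$ from at least $q+1$ inputs. Thus $J\ge(q+1)\log(\lambda^2+\rho^2)-\log\lambda^2$, which tends to infinity as $\lambda\to0$ or $\lambda\to\infty$. For $\lambda$ in a compact subinterval of $(0,\infty)$, $J\to\infty$ as $\|z\|\to\infty$. So $J$ has a minimizer.

Its stationarity equations are $\sum_iw_i=n-q$ and $\sum_iw_iy_i=0$. The first identifies $\lambda$ with the value in Step 2. The second gives $Z_0=\sum_{\mathcal B}y_i$. Now $\lambda^2Q=(n-m)V_{\mathcal B}+\lambda^2\|Z_0\|^2/(n-m)$, and (4) yields
$$\lambda^2Q\le\frac{(n-m)^2}{n-q-m}V_{\mathcal B}.\tag{8}$$
Put $N=n-q\ge q+1$ and $G=\sum_{\mathcal S}y_i$. Then
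$$\frac{n-m}{\lambda}(\bar x_{\mathcal B}-\bar x_{\mathcal S})=Z-\frac\delta NG.\tag{9}$$
We claim that
$$\|Z\|+\frac\delta N\|G\|\le\Big(\sqrt{q+28}+\frac{6\sqrt q}{N}\Big)\sqrt Q.\tag{10}$$

*Case $W\le2$.* Since $\sum_iw_iy_i=0$, we have $G=\sum_{i>q}p_iy_i-\sum_{\mathcal T}w_iy_i$. Moreover,
$$\sum_{i>q}p_ir_i\le Wr_q\le\sum_{\mathcal T}w_ir_i\le\sqrt{Wq},$$
so $\|G\|\le2\sqrt{Wq}$. Choose $\delta$ indices in $\mathcal T\cap\mathcal B$. Cauchy–Schwarz over these indices, together with (2), gives
$$\delta^2\le\Big(\sum w_i\Big)\Big(\sum(1+r_i^2)\Big)\le W(\delta+Q)\le2WQ.$$
Hence $\delta\|G\|\le6\sqrt{qQ}$, and Lemma 4(a) gives (10).

*Case $W>2$.* Now $G=\sum_i(h_i-a_i)y_i-\xi$. By (5),
$$\sum_ih_ir_i^2\le L^2\le\sum_ia_ir_i^2\le q.$$
Lemma 3 then gives $\|\xi\|^2\le L^2+\sum_iu_ir_i^2\le2q$. Thus $\|G\|\le(2+\sqrt2)\sqrt q\le4\sqrt q$.

By (2), $\delta_1\le2\le\sqrt{2Q}$, so $\delta_1\|G\|\le6\sqrt{qQ}$. Since $\delta_2\le q<N$, we also have $\delta_2\|G\|/N\le4\sqrt{\delta_2}$. Lemma 4(b) and Cauchy–Schwarz give
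$$\|Z\|+4\sqrt{\delta_2}\le\sqrt{(q+11)(Q-\delta_2)}+\sqrt{16\delta_2}\le\sqrt{(q+27)Q}.$$
This proves (10).

*Conclusion.* We have $q/N^2\le1/4$ and $q(q+28)/N^2\le1+26q/N^2\le7.5$. So the square of the bracket in (10) is at most $q+28+12\sqrt{7.5}+9<q+70$. Together with (8) and (9), this proves the upper bound.

For the lower bound, take $n-q$ zeros and $q$ ones on one axis. A rule with a finite coefficient at $q$ must return $0$. Let $\mathcal B$ consist of all the ones and $n-q-m$ zeros. Then $\|\bar x_{\mathcal B}\|^2/V_{\mathcal B}=q/(n-q-m)$. ∎

### B.6 Proof of Theorem 4

Let $E_t=(\mathbb E\|\theta^t-\theta^{t,*}\|^2)^{1/2}$. In round $t$, let $Y_s$ be the $\|\cdot\|_*$-distance between the benign local models of the two runs after $s$ steps, so that $Y_0=E_t$.

By Assumptions 1–2, the stochastic gradients of the two runs differ by at most $\mu Y_s+2\sqrt{\bar\nu}$ in this norm. Thus $Y_{s+1}\le Y_s+\eta(\mu Y_s+2\sqrt{\bar\nu})$, which gives
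$$\mu Y_s+2\sqrt{\bar\nu}\le(1+\eta\mu)^s(\mu E_t+2\sqrt{\bar\nu}).$$
Summing over $s$, the average benign updates of the two runs differ by at most $\Lambda(\mu E_t+2\sqrt{\bar\nu})$ in root mean square. By Theorem 1, aggregation adds at most $\Lambda\sqrt{\gamma(\bar\nu+\bar\zeta)}$.

Put $C=\sqrt{\gamma(\bar\nu+\bar\zeta)}+2\sqrt{\bar\nu}$. Then $E_{t+1}\le E_t+\alpha_t\Lambda(\mu E_t+C)$, or equivalently
$$\mu E_{t+1}+C\le(1+\alpha_t\mu\Lambda)(\mu E_t+C).$$
Since $E_0=0$, we obtain $\mu E_T+C\le Ce^{\mu\Lambda\Phi}$, which is the stated bound. ∎
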